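\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\ulo}{u^{\rm lo}}
\newcommand{\uup}{u^{\rm up}}

\begin{document}

\title{A sharp threshold for averaging in robust optimal stopping
with fast regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the range of validity of the \emph{two-time-scale approximation} in optimal
stopping with a relative entropy penalty. The state is a non-degenerate one-dimensional
switching diffusion, the data are Lipschitz, the stopping payoff does not depend on the
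regime, and the discount rate $r$ exceeds the growth rate of the drift. First, we show
that the value functions converge to the averaged value if the volatility grows at most
like $|x|^{1/2}$ and either the rewards are sublinear or $r$ is large. Then, for any
such volatility or a faster growing one, and a single group of fast states, we prove
convergence when an explicit index $\kappa$, which measures the growth of the stopping
cost, is less than $r/4$. Both the exponent $1/2$ and the constant $r/4$ are
\emph{optimal}. For a smooth driftless Stratonovich diffusion with
$\sigma^{2}(x)/|x|\to\infty$, and a sufficiently regular payoff whose index is a limit
in $(r/4,\infty)$, we construct a running reward for which the value functions are
uniformly Lipschitz but \emph{converge at no point}. In particular, the averaging theorem
of Lv, Wu, Xiong, and Zhang needs an additional hypothesis. Finally, the critical
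ambiguity level is computed for power volatilities.
\end{abstract}

\section{Introduction}

In robust optimal stopping, an agent chooses a stopping time while an adversary changes
the drift of the state and pays a relative entropy penalty; see Hansen and Sargent
\cite{HS}. If the coefficients are modulated by a Markov chain, the value function is
associated with a system of variational inequalities. If the chain also moves on a fast
time scale $\eps$, one hopes to replace this system by a smaller one with averaged
coefficients; see Yin and Zhang \cite{YZ}. Lv, Wu, Xiong, and Zhang \cite{LWXZ} brought
these ideas together. They state in \cite[Section 6]{LWXZ} that the value functions
$V^{\eps}$ converge to the averaged value $V^{0}$ when the data and the value functions
are Lipschitz and the payoff does not depend on the regime. Their proof identifies each
subsequential limit as a solution of the limit equation, and then uses uniqueness among
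solutions of linear growth.

This strategy, which goes back to Evans \cite{Evans}, has been carried out for weakly
coupled first-order systems by Mitake and Tran \cite{MT}, and for finite-horizon control
with unbounded data and a compact control set by Bardi and Kouhkouh \cite{BK}. The entropy
penalty, however, produces a quadratic Hamiltonian, for which uniqueness is delicate. The
equation $ru-u''+|u'|^{2}=0$ has a quadratic solution besides $u=0$; see Koike and Ley
\cite[(1.4)]{KL}. Building on Da Lio and Ley \cite{DL}, they prove comparison when the
Hamiltonian is at most $C|Du|^{2}$ and the solutions and the forcing satisfy one-sided
$o(|x|^{2})$ bounds \cite[Theorem 3.1]{KL}. Non-uniqueness alone does not decide whether
$V^{\eps}$ converges, since the approximation could still select the right solution.
Failure of such a selection is known in other asymptotic problems; see Ziliotto \cite{Z}
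and Ishii \cite{Ishii} for vanishing discount, and Barles and Roquejoffre \cite{BR} for
large time. We borrow from \cite{BR} the idea of placing competing features at widely
separated scales.

This paper shows that $V^{\eps}$ may have no limit, and identifies the growth at which
this starts. Let $r$ be the discount rate, $\theta$ the ambiguity factor, and $g$ the
payoff. For a single group of fast states with averaged coefficients $\bar b,\bar\sigma$,
put
\begin{equation}\label{index}
\rho(x)=\int_{0}^{x}\frac{dz}{\bar\sigma(z)},\qquad
\kappa=\limsup_{|x|\to\infty}\frac{1}{\rho^{2}(x)}
\bigg(\int_{0}^{x}\frac{\bar b(z)}{\bar\sigma^{2}(z)}\,dz-\theta g(x)\bigg).
\end{equation}
We assume throughout that the data are Lipschitz, $\sigma>0$, $g$ does not depend on the
regime, and $r$ exceeds the growth rate of the drift. There are three results.

(i) With one group, $V^{\eps}\to V^{0}$ for \emph{every} Lipschitz running reward if
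$\kappa<r/4$. With any number of groups, convergence holds if $\sigma^{2}=O(|x|)$ at
infinity and either the rewards are sublinear or $r$ is large
(Theorem \ref{convergence}).

(ii) Let $\sigma$ be smooth, $b=\sigma\sigma'/2$, and $\sigma^{2}/|x|\to\infty$. Let
$g\in C^{2}$ have bounded derivatives, and let (\ref{index}) be a limit with
$r/4<\kappa<\infty$. Then, for a two-state chain and a suitable running reward,
$V^{\eps}$ is Lipschitz uniformly in $\eps$ and \emph{diverges everywhere}
(Theorem \ref{divergence}). The assumptions of \cite{LWXZ} hold in this example, and
$r$ may be arbitrarily large. Since no limit exists, the theorem cannot be repaired by
changing the limit problem.

(iii) For $\sigma=(1+x^{2})^{\gamma/2}$ with $0\le\gamma\le1$ and $b=\sigma\sigma'/2$,
averaging holds for all sublinear Lipschitz rewards if and only if $\gamma\le1/2$
(Corollary \ref{power}).

To our knowledge, neither the divergence nor the threshold $r/4$ for averaging has been
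observed before. The cases $\kappa=r/4$ and $\kappa=\infty$ are not settled here. The
proofs use neither the dynamic programming principle nor any result of \cite{LWXZ}.

\section{Problem formulation}

Let $\alpha_{t}$ be a Markov chain on a finite set $\M$ with generator
$Q=(\lambda_{ij})$, and let $B_{t}$ be an independent Brownian motion under $\mathbb{P}$.
The state equation is
\[
dX_{t}=b(X_{t},\alpha_{t})dt+\sigma(X_{t},\alpha_{t})dB_{t},\qquad
X_{0}=x\in\R,\quad\alpha_{0}=i.
\]
As in \cite{LWXZ}, a control is an adapted process $q$ for which the stochastic
exponential of $\int q\,dB$ is a martingale. It defines a measure $\mathbb{Q}$ under which
$X$ has drift $b+\sigma q$ and the generator of the chain is unchanged. For $r,\theta>0$,
the value function is
\[
V(x,i)=\sup_{\tau}\inf_{q}\mathbb{E}^{\mathbb{Q}}\bigg[\int_{0}^{\tau}e^{-rt}
\Big(f(X_{t},\alpha_{t})+\frac{q_{t}^{2}}{2\theta}\Big)dt+e^{-r\tau}g(X_{\tau})\bigg],
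\]
where $\tau$ runs over the stopping times. The terminal reward is zero on
$\{\tau=\infty\}$, and an undefined expectation is read as $-\infty$. Our theorems do not
depend on these conventions; see Remark \ref{conventions}.

The assumptions of \cite{LWXZ} are the following.

(A1) $b$ and $\sigma$ are Lipschitz in $x$, with constant $L_{1}$.

(A2) $f$ and $g$ are Lipschitz in $x$.

(A3) The value function is Lipschitz in $x$.

(A4) $g$ does not depend on the regime.

\noindent We do not assume (A3), but we shall verify it in the counterexample. Our
\emph{standing assumptions} are (A1), (A2), (A4), and

(B) $\sigma>0$ and
$r>\beta\doteq\max\{0,\ \max_{i}\limsup_{|x|\to\infty}b(x,i)/x\}$.

\noindent Write $\jx=(1+x^{2})^{1/2}$. By (B), we can fix $\Psi=c_{1}\jx+c_{2}$, taking
first $c_{1}$ and then $c_{2}$ large, so that in every regime
\begin{equation}\label{Psi}
\Psi\ge|g|+1,\qquad r\Psi-b\Psi'-\tfrac12\sigma^{2}\Psi''\ge|f|+\jx.
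\end{equation}
The Hamilton-Jacobi-Bellman (HJB) equation is $\min\{Hu,u-g\}=0$, where
\[
Hu(x,i)=ru-bu'+\frac{\theta}{2}\sigma^{2}(u')^{2}-\frac12\sigma^{2}u''
-\sum_{j}\lambda_{ij}u(x,j)-f.
\]
Unless a regime is specified, inequalities between functions hold in all regimes.

In the two-time-scale model, $\M=\M_{1}\cup\dots\cup\M_{L}$ and
$Q^{\eps}=\eps^{-1}\widetilde Q+\widehat Q$. Here $\widetilde Q$ is block diagonal, and its
block on $\M_{k}$ is an irreducible generator with stationary law $\nu^{k}$. We write
$V^{\eps}$ and $H^{\eps}$ for the corresponding value and operator. The \emph{limit
problem} has regimes $k=1,\dots,L$, the same $r,\theta,g$, and
\[
(\bar b,\bar\sigma^{2},\bar f)(x,k)=\sum_{i\in\M_{k}}\nu^{k}_{i}\,(b,\sigma^{2},f)(x,i),
\qquad
\bar\lambda_{kp}=\sum_{i\in\M_{k}}\sum_{j\in\M_{p}}\nu^{k}_{i}\widehat\lambda_{ij}.
\]
Its value and operator are $V^{0}$ and $\bar H$. It satisfies the standing assumptions,
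and (\ref{Psi}) holds for it with the same $\Psi$.

Finally, fix a smooth function $h$ with $h=0$ on $(-\infty,1]$, $h=1$ on $[2,\infty)$,
and $0\le h'\le2$. For $R\ge2$, let $h_{R}(x)=h(2\log|x|/\log R)$. Then $h_{R}=0$ for
$|x|\le\sqrt R$, $h_{R}=1$ for $|x|\ge R$, and
\begin{equation}\label{slow}
|xh_{R}'(x)|+|x^{2}h_{R}''(x)|\le C/\log R.
\end{equation}

\section{Verification theorem}

All the probabilistic information that we need is contained in the next statement.

\begin{theorem}\label{verification}
Let $I$ be a compact interval and let $u(\cdot,i)\in C^{2}(I)$ for $i\in\M$.

{\rm(i)} If $u\le g$ on $\partial I$, and $Hu(x,i)\le0$ whenever $u(x,i)>g(x)$, then
$V\ge u$ on $I$.

{\rm(ii)} If $u\ge\Psi$ on $\partial I$, and $u\ge g$ and $Hu\ge0$ on $I$, then $V\le u$
on $I$.
\end{theorem}

\begin{proof}
Let $x\in I$ and let $T$ be the hitting time of $\partial I$. For any control $q$ and any
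bounded stopping time $\tau\le T$, It\^o's formula gives
\begin{equation}\label{Ito}
\begin{aligned}
&\mathbb{E}^{\mathbb{Q}}\bigg[\int_{0}^{\tau}e^{-rt}\Big(f+\frac{q_{t}^{2}}{2\theta}\Big)dt
+e^{-r\tau}u(X_{\tau},\alpha_{\tau})\bigg]\\
&\qquad=u(x,i)+\mathbb{E}^{\mathbb{Q}}\int_{0}^{\tau}e^{-rt}
\Big(\frac{(q_{t}+\theta\sigma u')^{2}}{2\theta}-Hu\Big)dt.
\end{aligned}
\end{equation}
The martingale terms have bounded integrands, and both sides may equal $+\infty$.

(i) Let $\tau_{0}=\inf\{t:u(X_{t},\alpha_{t})\le g(X_{t})\}$, so that $\tau_{0}\le T$. By
(\ref{Ito}), the reward of $\tau_{0}\wedge n$ is at least $u(x,i)-Ce^{-rn}$ for every $q$.
Let $n\to\infty$.

(ii) Take the bounded control $q_{t}=-\theta(\sigma u')(X_{t},\alpha_{t})1_{\{t<T\}}$.
By (\ref{Psi}), the process
\begin{equation}\label{supermart}
e^{-rt}\Psi(X_{t})+\int_{T}^{t}e^{-rs}\big(|f|+\langle X_{s}\rangle\big)ds,\qquad t\ge T,
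\end{equation}
is a nonnegative $\mathbb{Q}$-supermartingale. Hence the reward of any $\tau$ is
integrable. On $\{\tau\ge T\}$, the part collected from $T$ on has conditional expectation
at most $e^{-rT}\Psi(X_{T})\le e^{-rT}u(X_{T},\alpha_{T})$. On $\{\tau<T\}$ we use
$g\le u$. Applying (\ref{Ito}) to $\tau\wedge T\wedge n$ and letting $n\to\infty$, we see
that the expected reward is at most $u(x,i)$.
\end{proof}

\begin{remark}\label{conventions}
Part (i) uses only bounded stopping times. In part (ii), $T$ is finite under both measures
because $\sigma>0$, so $\mathbb{Q}\sim\mathbb{P}$ on the whole time axis. Also,
(\ref{supermart}) shows that $e^{-rt}g(X_{t})\to0$ a.s. Our theorems therefore remain true
if only finite or bounded stopping times are allowed, if the terminal reward at infinity is
defined as an upper or lower limit, or if undefined expectations are read as $+\infty$.
\end{remark}

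\section{Penalized equation}

We begin with an elementary maximum principle.

\begin{lemma}\label{MP}
Let $u,U$ be $C^{2}$ on a compact interval $I$, with $u\le U$ on $\partial I$. If
$Hu\le HU$ at every $(x,i)$ where $u>U$, then $u\le U$ on $I$.
\end{lemma}

\begin{proof}
At a positive maximum of $u-U$ over $I\times\M$, we would have $Hu-HU\ge r(u-U)>0$.
\end{proof}

In the rest of this section, $g\in C^{2}$. Fix $\delta\in(0,1]$ and a continuous function
$\Lambda(x)\ge\max\{0,\max_{i}Hg(x,i)\}$. With $\pi(t)=(1-t)_{+}^{2}$, consider the
following penalization of Lewy-Stampacchia type \cite{LS}:
\begin{equation}\label{pen}
Hu=\Lambda\,\pi\Big(\frac{u-g}{\delta}\Big),\qquad g\le u\le\Psi.
\end{equation}
Solutions are always understood to be $C^{2}$. They satisfy $0\le Hu\le\Lambda$, and $Hu=0$
where $u\ge g+\delta$. For a solution $u$, Lemma \ref{MP} therefore gives
\begin{equation}\label{barrier}
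U\ge g\text{ and }HU\ge0\text{ on }I,\quad u\le U+\delta\text{ on }\partial I
\quad\Longrightarrow\quad u\le U+\delta\text{ on }I.
\end{equation}

We use Nagumo's theorem in the following form; see \cite{DH}. Let $F$ be continuous, with
$|F(x,z,p)|\le C(1+p^{2})$ for $x\in I$ and $|z|\le M$. Let
$-M\le z_{1}\le z_{2}\le M$ be $C^{2}$ functions with $z_{1}''\ge F(x,z_{1},z_{1}')$ and
$z_{2}''\le F(x,z_{2},z_{2}')$. Then $z''=F(x,z,z')$ has a solution between $z_{1}$ and
$z_{2}$, for any boundary values between theirs. Moreover, if a solution satisfies
$|z|\le M$, then $|z'|$ is bounded in terms of $C$, $M$, and the length of $I$.

\begin{lemma}\label{existence}
On $[-R,R]$, equation (\ref{pen}) has solutions $\ulo_{R}$ and $\uup_{R}$ with boundary
values $g$ and $\Psi$, respectively, and $\ulo_{R}-\delta\le V\le\uup_{R}$. Along a sequence
$R\to\infty$, they converge locally uniformly to solutions $\ulo$ and $\uup$ on $\R$, and
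$\ulo-\delta\le V\le\uup$.
\end{lemma}

\begin{proof}
Start from $u^{0}=g$. Given $u^{n}$, replace $u(x,j)$ by $u^{n}(x,j)$ for $j\ne i$ in the
$i$th equation. Since $\lambda_{ij}\ge0$ for $j\ne i$, induction shows that
$u^{n}(\cdot,i)$ is a lower solution of this scalar equation and $\Psi$ is an upper
solution. Let $u^{n+1}(\cdot,i)$ be a solution between them with the prescribed boundary
values. The sequence $u^{n}$ increases, and it is bounded in $C^{2}$ by Nagumo's estimate.
It thus converges in $C^{1}$, and by the equation in $C^{2}$, to a solution of (\ref{pen}).
The same estimate gives compactness as $R\to\infty$. The bounds on $V$ follow from
Theorem \ref{verification}, applied to $\ulo_{R}-\delta$ and $\uup_{R}$.
\end{proof}

We now give two conditions on the limit problem. Set
\[
s_{0}=\max_{k}\limsup_{|x|\to\infty}\frac{\bar\sigma^{2}(x,k)}{|x|},\qquad
l_{0}=\max_{k}\limsup_{|x|\to\infty}\frac{\max\{0,-g(x),-\bar f(x,k)\}}{|x|}.
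\]

(C1) $s_{0}<\infty$, and $(r-\beta)A>\frac{\theta}{2}s_{0}A^{2}+l_{0}$ for some $A>l_{0}$.

(C2) $L=1$, and the index (\ref{index}) satisfies $\kappa<r/4$.

\noindent When $s_{0}<\infty$, condition (C1) holds if $s_{0}=0$, if $l_{0}=0$, or if $r$ is
large. Condition (C2) does not involve $f$.

\begin{theorem}\label{uniqueness}
Let $g\in C^{2}$ and let (C1) or (C2) hold. Then equation (\ref{pen}) for the operator
$\bar H$ has only one solution on $\R$.
\end{theorem}

\begin{proof}
Let $u$ and $v$ be solutions. Since $\pi$ is nonincreasing,
\begin{equation}\label{order}
\bar Hu\le\bar Hv\quad\text{wherever }u>v.
\end{equation}
By symmetry, it suffices to prove $u\le v$.

\emph{Case 1: (C1) holds.} We use convexity, in the spirit of \cite{DL,KL}. Choose
$l_{0}<A_{1}<A_{2}$ such that the inequality in (C1) holds on $[A_{1},A_{2}]$. For large
$C_{0}$, the function $\psi=-A_{1}\jx-C_{0}$ satisfies $\psi\le g$ and $\bar H\psi\le0$.
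Put $A(x)=A_{1}+(A_{2}-A_{1})h_{R}(x)$ and $\psi_{R}=-A(x)\jx-C_{0}$. By (\ref{slow}),
uniformly on $|x|\ge\sqrt R$ as $R\to\infty$,
\[
\bar H\psi_{R}\le\Big(-(r-\beta)A(x)+\frac{\theta}{2}s_{0}A^{2}(x)+l_{0}+o(1)\Big)|x|.
\]
Thus $\psi_{R}\le g$ and $\bar H\psi_{R}\le0$ on $\R$ for large $R$.

For $t\ge0$, let $z_{t}=v-t(u-v)$. Where $z_{t}<g$, we have $u>v$. At such points, the
convexity of $\bar H$ and (\ref{order}) give
\[
\bar Hz_{t}\ge(1+t)\bar Hv-t\bar Hu\ge\bar Hv\ge0.
\]
Choose $M>0$ with $|u-v|\le M\jx$, and put $t_{*}=(A_{2}-A_{1})/2M$. If $z_{t}\ge\psi$,
then $z_{t+t_{*}}\ge\psi_{R}$ for $|x|\ge R$, and hence everywhere by Lemma \ref{MP}.
Letting $R\to\infty$ yields $z_{t+t_{*}}\ge\psi$. Since $z_{0}\ge\psi$, we get
$z_{nt_{*}}\ge\psi$ for all $n$, and so $u\le v$.

\emph{Case 2: (C2) holds.} Suppose that $w=u-v$ is positive at $x_{0}$. Where $w>0$,
(\ref{order}) reads
\begin{equation}\label{weq}
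rw-\bar bw'+\frac{\theta}{2}\bar\sigma^{2}(2v'+w')w'\le\frac12\bar\sigma^{2}w''.
\end{equation}
After reflecting $x$ if necessary, $w'(x_{0})\ge0$. By (\ref{weq}), $w''>0$ at every
critical point where $w>0$. Hence $w>0$ and $w'>0$ on $(x_{0},\infty)$. Divide (\ref{weq})
by $\bar\sigma^{2}w'/2$, integrate from $x_{0}+1$, and use $v\ge g$. For $x\ge x_{0}+1$,
this gives
\begin{equation}\label{logw}
\log w'\ge2rZ+\theta w-2\Big(\int_{0}^{x}\frac{\bar b}{\bar\sigma^{2}}\,dz-\theta g\Big)-C,
\qquad Z\doteq\int_{x_{0}+1}^{x}\frac{w}{\bar\sigma^{2}w'}\,dz.
\end{equation}
We pass to the variable $y=\rho(x)$, which tends to infinity with $x$, and denote $d/dy$ by
a dot. Then $\dot w=\bar\sigma w'$ and $\dot Z=w/\dot w>0$. Since $\bar\sigma$ is Lipschitz
in $x$, we also have $\log\bar\sigma=O(y)$.

Fix $\max\{\kappa,0\}<\kappa_{1}<\kappa_{2}<r/4$ and put
$D=2rZ+\theta w-2\kappa_{1}y^{2}$. For large $y$, (\ref{logw}) gives $\dot w\ge e^{D}$, so
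\[
\dot D\ge\theta e^{D}-4\kappa_{1}y.
\]
If $D\ge y$ at some sufficiently large $y$, then $D\ge y$ and $\dot D\ge\theta e^{D}/2$ from
that point on. This makes $D$ blow up at a finite $y$, which is impossible. Thus $D<y$
eventually. With $\omega=r/2\kappa_{2}>2$, it follows that for large $y$,
\begin{equation}\label{quadratic}
Z\le\frac{y^{2}}{2\omega},\qquad w\le Cy^{2}.
\end{equation}
On the other hand,
\[
\frac{\dot w}{w}=\frac{1}{\dot Z}\ge\frac{2\omega}{y}-\frac{\omega^{2}\dot Z}{y^{2}}.
\]
Integration by parts and the first bound in (\ref{quadratic}) show that a primitive of
$\dot Z/y^{2}$ is at most $\omega^{-1}\log y+C$. Hence $\log w\ge\omega\log y-C$, which
contradicts the second bound in (\ref{quadratic}).
\end{proof}

\section{Two-time-scale case: convergence}

\begin{theorem}\label{convergence}
Let (A1), (A2), (A4), (B) hold, together with (C1) or (C2). Then
$V^{\eps}(x,i)\to V^{0}(x,k)$ as $\eps\to0$, locally uniformly in $x$, for every
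$i\in\M_{k}$.
\end{theorem}

\begin{proof}
A bounded change of $g$ changes each value function by at most its supremum norm, and it
does not affect (C1) or (C2). By mollification we may therefore assume that $g\in C^{2}$.

Fix $\delta$ and $R$, and let $u$ be one of the solutions $\ulo_{R},\uup_{R}$ for the limit
problem. We add a corrector as in \cite{Evans}. Regard $u$ as a function on
$[-R,R]\times\M$ that is constant on each group. Then $H^{\eps}u$ does not depend on $\eps$,
and its $\nu^{k}$-average is $\bar Hu(\cdot,k)$. By irreducibility, the equation
$\widetilde Q\chi=H^{\eps}u-\bar Hu$ has a solution $\chi$ that is continuous in $x$.
Replace $\chi$ by a sufficiently close uniform approximation of class $C^{2}$. Since
$H^{\eps}(u+\eps\chi)=H^{\eps}u-\widetilde Q\chi+O(\eps)$, for small $\eps$ we have
\[
|\eps\chi|\le\delta,\qquad|H^{\eps}(u+\eps\chi)-\bar Hu|\le r\delta.
\]
With the respective correctors, Theorem \ref{verification}(i) applies to
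$\ulo_{R}+\eps\chi-2\delta$, and Theorem \ref{verification}(ii) applies to
$\uup_{R}+\eps\chi+\delta$. Thus, for small $\eps$,
\[
\ulo_{R}-3\delta\le V^{\eps}\le\uup_{R}+2\delta\quad\text{on }[-R,R].
\]
Also $\ulo_{R}-\delta\le V^{0}\le\uup_{R}$. For a compact interval $I\subset[-R,R]$, we
obtain
\[
\limsup_{\eps\to0}\sup_{I}|V^{\eps}-V^{0}|\le\sup_{I}|\uup_{R}-\ulo_{R}|+3\delta.
\]
By Lemma \ref{existence} and Theorem \ref{uniqueness}, the supremum on the right tends to
zero along a sequence $R\to\infty$. Finally, let $\delta\to0$.
\end{proof}

\section{Two-time-scale case: divergence}

In this section, $\M=\{-1,1\}$ and the chain changes sign at rate $1/(2\eps)$. Only the
running reward depends on the regime, and the drift is $b=\sigma\sigma'/2$. Then $\rho(X)$
is a Brownian motion under $\mathbb{P}$. The drift integral in (\ref{index}) equals
$\frac12\log(\sigma(x)/\sigma(0))=O(|\rho(x)|)$, so it does not contribute to $\kappa$.

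\begin{theorem}\label{divergence}
Let $\sigma=\sigma(x)$ be smooth, let $b=\sigma\sigma'/2$, and let (A1) and (B) hold. Let
$g\in C^{2}$ have bounded first and second derivatives. Assume that
\[
\lim_{|x|\to\infty}\frac{\sigma^{2}(x)}{|x|}=\infty,\qquad
\lim_{|x|\to\infty}\frac{-\theta g(x)}{\rho^{2}(x)}=\kappa\in\Big(\frac r4,\infty\Big).
\]
Then there is a smooth running reward $f$, with $f'(x,i)\to0$ as $|x|\to\infty$, such that:

{\rm(i)} $V^{\eps}(\cdot,i)$ is Lipschitz, with a constant independent of $\eps>0$. In
particular, (A1)--(A4) hold.

{\rm(ii)} For every $(x,i)\in\R\times\M$,
\[
\limsup_{\eps\to0}V^{\eps}(x,i)-\liminf_{\eps\to0}V^{\eps}(x,i)
\ge\frac{1}{\theta}\Big(\kappa-\frac r4\Big)\Big(\rho^{2}(x)+\frac1r\Big)>0.
\]
\end{theorem}

We first describe the idea informally, in the variable $y=\rho(x)$. A reward $i\phi(y)$ has
mean zero and is invisible in the limit problem. It nevertheless has two effects. The agent
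gains about $\eps|\phi|$ by choosing the regime in which to stop. The adversary gains about
$\theta(\eps\phi')^{2}/2$ per unit time by steering according to the regime. Thus a wide
bump of $\phi$ favors the agent and a narrow one favors the adversary. When $\kappa>r/4$,
a bump at a very large distance can decide which solution of the limit equation is seen near
the origin. We alternate the two kinds of bumps.

\begin{proof}
\textbf{Step 1. Change of variable.} From now on, all functions are written in the variable
$y=\rho(x)\in\R$, and primes denote $d/dy$. Put $S(y)=\sigma(\rho^{-1}(y))$. The growth
assumption on $\sigma$ gives $\rho(x)=o(|x|^{1/2})$, and therefore
\begin{equation}\label{S}
|S'|\le L_{1}S,\qquad\jx\le CS^{2},\qquad|y|/S(y)\to0\quad\text{as }|y|\to\infty.
\end{equation}
The $x$-derivative of a function $u$ is $u'/S$. Define
\[
K=\frac{\kappa}{\theta},\qquad\eta=\frac{1}{250}\Big(K-\frac{r}{4\theta}\Big),\qquad
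a_{1}=K-498\eta,\qquad a_{2}=K-2\eta,
\]
so that $a_{1}+a_{2}=r/(2\theta)$. For $P\in\R$, let
\[
v_{P}(y)=c-P(y^{2}+1/r).
\]
Since $g=-(K+o(1))y^{2}$, we can fix $c$ so that $v_{K-\eta}\ge g$ on $\R$. The reward will
be
\[
f(y,i)=\bar f(y)+i\phi(y),\qquad\bar f(y)=rc-2\theta a_{1}a_{2}y^{2}.
\]
With $Gv\doteq rv+\frac{\theta}{2}(v')^{2}-\frac12v''-\bar f$, direct computation gives
\begin{gather}
H^{\eps}u(y,i)=Gu(y,i)+\frac{u(y,i)-u(y,-i)}{2\eps}-i\phi(y),\label{Heps}\\
Gv_{P}=2\theta(P-a_{1})(P-a_{2})y^{2}.\label{Riccati}
\end{gather}

\textbf{Step 2. Construction of $\phi$.} We take $\phi=\sum_{n\ge1}\phi_{n}$, where
$\phi_{n}$ is smooth and supported in $R_{n}\le|y|\le4R_{n}$. Below, $C$ denotes constants
that do not depend on $n$, $\eps$, $\delta$, or $\eps_{*}$. The number
$\eps_{*}\le\min\{1/7,\eta\}$ is fixed small enough for the estimates of Steps 4 and 5.

Put $R_{0}=1$. Suppose that $\Phi_{n}=\sum_{m<n}\phi_{m}$ has been defined. It is smooth and
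compactly supported, so we can choose $0<\eps_{n}\le\min\{\eps_{*},1/n\}$ such that on $\R$,
\begin{equation}\label{old}
\eps_{n}|\Phi_{n}|\le\frac1n,\qquad
|G(v_{P}\pm\eps_{n}\Phi_{n})-Gv_{P}|\le\frac rn\quad\text{for all }P\in[a_{1},K].
\end{equation}
Next, let $p=K-3\eta$ and $p_{n}=a_{1}+\eta/n$, and set
\[
\tilde v=(1-h_{R})v_{p_{n}}+h_{R}v_{p}.
\]
For $P\in[p_{n},p]$, we have $(P-a_{1})(a_{2}-P)\ge\eta^{2}/n$. So (\ref{slow}) and
(\ref{Riccati}) give
\[
G\tilde v\le\Big(-\frac{2\theta\eta^{2}}{n}+\frac{C}{\log R}\Big)y^{2}.
\]
Choose $R=R_{n}$ so large that $\sqrt R>4R_{n-1}$, $\eps_{n}R\ge1$, $R^{2}\ge1/r$, and
\begin{equation}\label{Rn}
\begin{gathered}
G\tilde v\le0\ \text{ on }\R,\qquad S(y)\ge\eps_{n}^{-3}|y|\ \text{ for }|y|\ge R,\\
|g-v_{K}|\le\eps_{n}R^{2}\ \text{ for }R\le|y|\le4R.
\end{gathered}
\end{equation}

For \emph{even} $n$, we use a wide bump. Let
\[
\zeta=4\eta(y^{2}+1/r)\,h(|y|/R),\qquad\xi=8\eta(y^{2}+1/r)\,h(|y|/R-1),
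\]
and define
\begin{equation}\label{wide}
\phi_{n}=\big(1-h(|y|/R-2)\big)
\Big[\frac{\zeta}{\eps_{n}}+G(v_{p}-\xi+\zeta)-Gv_{p}-\frac{\theta}{2}(\zeta')^{2}\Big].
\end{equation}

For \emph{odd} $n$, we use a narrow bump. Let
\begin{equation}\label{narrow}
\ell=\eps_{n}R,\qquad A=\frac{R^{2}}{\eps_{n}},\qquad s=\frac{|y|-3R}{\ell}-3,\qquad
\phi_{n}=As\big(1-h(|s|-1)\big).
\end{equation}
This function is supported in $3R\le|y|\le3R+6\ell$.

In both cases $|\phi_{n}'|\le CR\eps_{n}^{-2}$, so (\ref{Rn}) gives
$|\phi_{n}'|\le C\eps_{n}S$. The supports are disjoint and tend to infinity. Together with
(\ref{S}), this shows that $f$ is smooth and that its $x$-derivative tends to zero at
infinity. In particular, (A2) holds.

\textbf{Step 3. A lower bound for even $n$.} On $[-3R,3R]$, consider
\[
u(y,i)=\tilde v-\xi+i(\zeta+\eps_{n}\Phi_{n})-\frac1n.
\]
We check the hypotheses of Theorem \ref{verification}(i) for $\eps=\eps_{n}$.

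For $|y|\le R$, we have $\zeta=\xi=0$ and $\phi=\Phi_{n}$. Moreover,
$\tilde v=v_{p_{n}}$ near the support of $\Phi_{n}$. By (\ref{Heps}), (\ref{old}), and
(\ref{Rn}),
\[
H^{\eps_{n}}u=G(\tilde v+i\eps_{n}\Phi_{n})-r/n\le G\tilde v\le0.
\]
For $R\le|y|\le3R$, we have $\tilde v=v_{p}$, $\Phi_{n}=0$, and $\phi=\phi_{n}$. Since
$|\zeta'|\le40\eta|y|$, formula (\ref{wide}) gives
\[
H^{\eps_{n}}u(y,1)=Gv_{p}+\frac{\theta}{2}(\zeta')^{2}-\frac rn
\le(-990+800)\theta\eta^{2}y^{2}\le0.
\]
For $R\le|y|\le2R$, we have $\xi=0$ and
$G(v_{p}+\zeta)+G(v_{p}-\zeta)=2Gv_{p}+\theta(\zeta')^{2}$. Hence
$H^{\eps_{n}}u(y,-1)=H^{\eps_{n}}u(y,1)\le0$ there. For $2R\le|y|\le3R$, no differential
inequality is needed in regime $-1$, because
\[
u(y,-1)\le v_{p}-\zeta=v_{K+\eta}\le v_{K}-\eta R^{2}\le g.
\]
Finally, $u(\pm3R,1)\le v_{K+\eta}(\pm3R)\le g(\pm3R)$. We conclude that
\begin{equation}\label{lower}
V^{\eps_{n}}\ge v_{p_{n}}-2/n\quad\text{for }|y|\le\sqrt{R_{n}},\quad n\text{ even}.
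\end{equation}

\textbf{Step 4. An upper bound for odd $n$.} By (\ref{S}) and the assumptions on $g$, we may
take $\Lambda=C_{1}S^{2}$ in (\ref{pen}), with $C_{1}$ independent of $\eps$. Let $n$ be odd,
let $\eps\ge\eps_{n}$, and let $u$ be any solution of (\ref{pen}) on $\R$ for $H^{\eps}$.
We claim that
\begin{equation}\label{trap}
u(\pm3R,i)\le v_{K}(3R)+C\sqrt{\eps_{n}}\,R^{2}+\delta,\qquad i=\pm1.
\end{equation}
We treat $y>0$, the other side being identical. Let $\Gamma(t)=t_{+}^{3}/(1-t)$ for $t<1$.
This function is $C^{2}$ and nondecreasing, blows up at $1$, and satisfies
$\Gamma''\le C(1+(\Gamma')^{2})$. Here derivatives of $\Gamma$ are taken in its own argument.
Put $N=\ell\sqrt{A/\theta}=R^{2}\sqrt{\eps_{n}/\theta}$. On the interval $|s|<4$, which lies
in $[3R-\ell,4R]$, define
\[
U(y,i)=\max_{[3R-\ell,4R]}g+N\big[(s+i)^{2}+\Gamma(|s|-3)\big].
\]
Then $U\ge g$, and $U$ blows up at both ends. Since $s+i$ has the sign of $s$ when $|s|>3$,
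\[
\frac{\theta}{2}(U')^{2}-i\phi
\ge A\Big[2(s+i)^{2}-is\big(1-h(|s|-1)\big)+\frac12(\Gamma')^{2}\Big]
\ge\frac A2\big(1+(\Gamma')^{2}\big).
\]
For the last inequality, put $t=is$. The first two terms in the bracket add up to at least
$2(t+1)^{2}-t\ge7/8$ if $t\ge-2$, and to at least $2$ if $t\le-2$. The remaining terms of
$H^{\eps}U$ satisfy
\[
rU-\bar f\ge-CR^{2},\qquad U''\le\frac{CN}{\ell^{2}}\big(1+(\Gamma')^{2}\big),\qquad
\frac{U(y,i)-U(y,-i)}{2\eps}\ge-\frac{8N}{\eps_{n}}.
\]
As $\ell\ge1$, each of $R^{2}$, $N/\ell^{2}$, and $N/\eps_{n}$ is at most
$C\sqrt{\eps_{n}}A$. Thus $H^{\eps}U\ge0$ if $\eps_{*}$ is small. By (\ref{barrier}), applied
on slightly smaller compact intervals, $u\le U+\delta$. At $y=3R$, that is, at $s=-3$,
(\ref{Rn}) gives $U\le v_{K}(3R-\ell)+\eps_{n}R^{2}+16N$. This proves (\ref{trap}).

Now take $\eps=\eps_{n}$. On $[-3R,3R]$ we have $\phi=\Phi_{n}$. By (\ref{Riccati}) and
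(\ref{old}), the function $U_{1}=v_{K-\eta}+i\eps_{n}\Phi_{n}+1/n$ satisfies $U_{1}\ge g$ and
$H^{\eps_{n}}U_{1}\ge Gv_{K-\eta}\ge0$ there. At the endpoints,
$U_{1}\ge v_{K}(3R)+9\eta R^{2}$. For small $\eps_{*}$, Lemma \ref{existence}, (\ref{trap}),
and (\ref{barrier}) therefore give $V^{\eps_{n}}\le\uup\le U_{1}+\delta$. Letting
$\delta\to0$, we obtain
\begin{equation}\label{upper}
V^{\eps_{n}}\le v_{K-\eta}+2/n\quad\text{for }|y|\le3R_{n},\quad n\text{ odd}.
\end{equation}
Since $p_{n}\to a_{1}$ and $v_{a_{1}}-v_{K-\eta}=497\eta(y^{2}+1/r)$, the bounds
(\ref{lower}) and (\ref{upper}) prove (ii).

\textbf{Step 5. Approximation of $V^{\eps}$ for fixed $\eps$.} Let $n$, $\eps$, and $u$ be
as at the start of Step 4. Put $\mu=\eta^{2}/K$. On $(R,3R]$, where $\phi=0$, define
\[
z=R^{2}\big[\Gamma(2-y/R)+\mu(y/R-2)_{+}^{3}\big],\qquad
d=\min_{(R,3R]}(v_{K}+z-g),\qquad W=v_{K}+z-d.
\]
Then $W\ge g$, with equality at some point $y_{n}$. Since $z\ge0$ and $z(2R)=0$, we have
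$|d|\le\eps_{n}R^{2}$ by (\ref{Rn}). Moreover,
\[
H^{\eps}W=1992\,\theta\eta^{2}y^{2}+r(z-d)-2\theta Kyz'
+\frac{\theta}{2}(z')^{2}-\frac12z''.
\]
Here $z'\le3\mu R$. Also $\theta(z')^{2}-z''\ge-C$, because $R\ge1/\eps_{*}$ is large. Hence,
for small $\eps_{*}$,
\[
H^{\eps}W\ge(1992-18)\theta\eta^{2}R^{2}-r\eps_{n}R^{2}-C\ge0.
\]
The function $W$ blows up at $R$, and $W(3R)\ge v_{K}(3R)+(\mu-\eps_{n})R^{2}$. By
(\ref{trap}) and (\ref{barrier}), we get $u\le W+\delta$, again for small $\eps_{*}$. In
particular, $u(y_{n},i)\le g(y_{n})+\delta$ in both regimes. There is a similar point in
$[-3R,-R)$.

Fix $\eps>0$. The above applies to all large odd $n$. So $\uup\le g+\delta\le\ulo+\delta$ at
points tending to $+\infty$ and at points tending to $-\infty$. By (\ref{barrier}) with
$U=\ulo$, we have $\uup\le\ulo+\delta$ on $\R$. Lemma \ref{existence} now gives
\begin{equation}\label{approx}
|V^{\eps}-\ulo|\le\delta.
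\end{equation}

\textbf{Step 6. The uniform Lipschitz bound.} In view of (\ref{approx}), it suffices to show
that $u=\ulo$ satisfies $|u'|\le CS$, with $C$ independent of $\eps$ and $\delta$. Fix
$y_{0}$ and write $S_{0}=S(y_{0})$. By (\ref{S}), $S_{0}$ is bounded away from zero, and $S$
is comparable to $S_{0}$ on $[y_{0}-1,y_{0}+1]$. On this interval,
\[
|u|+|\bar f|+\Lambda\le CS_{0}^{2},\qquad|f'|+|g'|\le CS_{0}.
\]
Let $m=\frac12\sum_{i}u(\cdot,i)$ and $E=\frac12\sum_{i}u'(\cdot,i)^{2}$, so that
$(m')^{2}\le E$. Adding the two equations cancels the coupling terms and gives
$\theta E\le m''+CS_{0}^{2}$. Let $\chi$ be a translate of a fixed smooth bump, supported in
$[y_{0}-1,y_{0}]$ or in $[y_{0},y_{0}+1]$. Then
\[
\theta\int E\chi^{2}\le CS_{0}^{2}-2\int m'\chi\chi'
\le CS_{0}^{2}+\frac{\theta}{2}\int E\chi^{2}+C.
\]
So there are points $y_{-}\in[y_{0}-1,y_{0}]$ and $y_{+}\in[y_{0},y_{0}+1]$ at which
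$E\le CS_{0}^{2}$.

Consider the maximum of $|u'|$ over $[y_{-},y_{+}]\times\M$. If it is attained at an
endpoint, it is at most $CS_{0}$. Otherwise, let it be attained at an interior point
$(y,i)$. Equation (\ref{pen}) shows that $u\in C^{3}$. Differentiating it and using
$u''(y,i)=0$, we get
\[
ru'-\frac12u'''+\frac{u'(y,i)-u'(y,-i)}{2\eps}
=f'+\Lambda'\pi+\Lambda\pi'\,\frac{u'-g'}{\delta},
\]
where $\pi$ and $\pi'$ are evaluated at $(u-g)/\delta\ge0$. Multiply this identity by the
sign of $u'(y,i)$. By maximality, the left side is then at least $r|u'|$. We have
$-\pi'\ge\pi\ge0$, $|\Lambda'|\le2L_{1}\Lambda$, and $\delta\le1$. So the right side is at
most $|f'|$ whenever $|u'|\ge|g'|+2L_{1}$. In all cases,
\[
|u'(y,i)|\le\max\{|g'|+2L_{1},\ |f'|/r\}\le CS_{0}.
\]
Hence $|u'(y_{0},\cdot)|\le CS(y_{0})$, which proves (i).
\end{proof}

\begin{remark}
Take $g=-K(\rho^{2}+1/r)$ with $K=249r/(496\theta)$, and $c=0$. Then $a_{1}=0$ and
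$\bar f=0$. With the conventions of Section 2, $V^{0}\equiv0$: never stopping guarantees a
nonnegative reward, and $q=0$ prevents a positive one. So the limit problem also satisfies
(A3), and it predicts no loss. By (\ref{upper}), however,
$\liminf_{\eps\to0}V^{\eps}\le\frac{497}{498}\,g$. Along the odd sequence, the agent loses
almost as much as by stopping at once.

Here both $0$ and $g$ are smooth Lipschitz solutions of $\min\{\bar Hv,v-g\}=0$. The step of
\cite{LWXZ} that fails is thus the uniqueness statement \cite[Theorem 3.6]{LWXZ}. This
non-uniqueness is a variant of the example \cite[(1.4)]{KL}, transported by the map $\rho$,
which turns quadratic growth in $y$ into sublinear growth in $x$.
\end{remark}

\section{Power volatility}

We close with the family
\[
\sigma(x)=\jx^{\gamma},\qquad
b(x)=\frac12\sigma(x)\frac{d\sigma}{dx}(x)=\frac{\gamma}{2}x\jx^{2\gamma-2},\qquad
0\le\gamma\le1.
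\]
Assumption (A1) holds. Assumption (B) means $r>0$ if $\gamma<1$, and $r>1/2$ if $\gamma=1$.

\begin{corollary}\label{power}
Consider this family under (A4) and (B).

{\rm(i)} Fix $\theta>0$. The convergence $V^{\eps}\to V^{0}$ holds for every two-time-scale
chain and all Lipschitz rewards $f,g$ of order $o(|x|)$ if and only if $\gamma\le1/2$.

{\rm(ii)} Let $\gamma>1/2$ and $c_{0}>0$, and put
\[
\begin{aligned}
g(x)&=-c_{0}\jx^{2-2\gamma}, &\theta_{c}&=\frac{r}{4c_{0}(1-\gamma)^{2}},
&&\text{if }\gamma<1,\\
g(x)&=-c_{0}(\operatorname{arsinh}x)^{2}, &\theta_{c}&=\frac{r}{4c_{0}},
&&\text{if }\gamma=1.
\end{aligned}
\]
If $\theta<\theta_{c}$, then $V^{\eps}\to V^{0}$ for every chain with one group and every
Lipschitz $f$. If $\theta>\theta_{c}$, there are a two-state chain and a Lipschitz $f$ for
which $V^{\eps}$ converges at no point.
\end{corollary}

\begin{proof}
We have $|\rho(x)|\sim|x|^{1-\gamma}/(1-\gamma)$ for $\gamma<1$, and
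$\rho=\operatorname{arsinh}$ for $\gamma=1$. In (ii), the index is therefore the limit
$\kappa=r\theta/(4\theta_{c})$, and Theorems \ref{convergence} and \ref{divergence} apply.
In (i), if $\gamma\le1/2$, then $s_{0}<\infty$ and $l_{0}=0$, so (C1) holds. If $\gamma>1/2$,
use (ii) with $c_{0}$ so large that $\theta_{c}<\theta$. Both $g$ and the reward $f$ of
Theorem \ref{divergence} are $o(|x|)$.
\end{proof}

For $\gamma=1$, the state behaves like a geometric Brownian motion at infinity. In this
case, a stopping cost of order $\log^{2}|x|$ can already invalidate the two-time-scale
approximation once the ambiguity factor exceeds $\theta_{c}$.

\end{document}
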